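# ON THE ROLE OF LOCALIZATION IN THE LAGRANGE-NEWTON-SQP METHOD FOR SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tröltzsch proved local quadratic convergence of an SQP method for semilinear parabolic control problems by restricting its subproblems to a small $L^\infty$-ball, in which it coincides with a generalized Newton method. We determine the worst-case constants of this theory. The problems considered have box constraints on the controls and data that are measurable in $(x,t)$ and uniformly of class $C^{2,1}$ in state and control. Let $\delta\le\lambda$ be the constants of the second order sufficient condition and of the Legendre-Clebsch condition, with $\lambda$ small, and let $\sigma$ be the threshold for strongly active constraints. If boundary control is admitted in dimension $N\ge2$, then the radius of convergence of the Newton method is of exact order $\delta\lambda^{(N+1)/4}$. That of the localized SQP method is of exact order $\min\{\delta,\sigma\}$. Hence localization improves the radius by a power that grows with the dimension. The examples for the Newton method are strongly convex problems with a linear state equation and a non-quadratic control cost.

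**Key words.** optimal control, semilinear parabolic equation, sequential quadratic programming, radius of convergence, two-norm discrepancy, lower bounds

**AMS subject classifications.** 49M15, 49K20, 49K40, 65K10

**1. Introduction.** This paper studies how far the convergence theorem of Tröltzsch [10] for the Lagrange-Newton-SQP method can be improved. In [10], the linear-quadratic subproblems may be non-convex, and for this reason they are restricted to an $L^\infty$-ball of radius $\varrho$. The radius is taken so small that the restriction never cuts off a Newton iterate, and the SQP method then inherits the convergence of the Newton method. The closing remark of [10] calls the restriction indispensable, without an example or a quantitative statement.

We show that the restriction has a second effect, which is unrelated to non-convexity. If it is allowed to become active, it enlarges the region of convergence by a power of the Legendre-Clebsch constant. Put $\mu=(N+1)/2$ if boundary control is admitted and $N\ge2$. Put $\mu=(N+2)/4$ if the control is only distributed and $N\ge3$. Let $\delta\le\lambda$ and $\sigma$ be as in the abstract, with $\lambda$ small. Over all problems with a fixed, sufficiently large bound on the derivatives of the data, we obtain the following worst-case values in the maximum norm, up to constant factors (Theorem 6.3).

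| Quantity | Exact order |
|---|---|
| constant in the quadratic estimate for one Newton step | $\delta^{-1}\lambda^{-\mu}$ |
| radius up to which the Newton and localized SQP methods coincide | $\min\{\sigma,\delta\lambda^{\mu}\}$ |
| radius of convergence of the Newton method | $\delta\lambda^{\mu/2}$ |
| radius of convergence of the localized SQP method | $\min\{\sigma,\delta\}$ |

For boundary control with $N=3$ and $\delta=\lambda\le\sigma$, the three radii are $\delta^3$, $\delta^2$, and $\delta$. The first is the best possible radius in the main theorem of [10]. The last is the radius known from Newton's method in Hilbert spaces. Thus localization removes the whole loss of radius caused by the two-norm discrepancy. It does so at the price of a logarithmic number of initial steps, and we show that this number is sharp for $\delta=\lambda$.

Several later papers relax the assumptions of [10] for problems with a quadratic control cost. Hoppe and Neitzel [7] replace the $L^\infty$-ball by an $L^2$-ball. Casas and Mateos [2] start in an $L^2$-neighbourhood under no-gap second order conditions and strict complementarity. For ordinary differential equations, explicit sufficient radii for Newton's method were recently given by Feng and Zhang [4]. We are not aware of matching upper and lower bounds for parabolic problems, or of a result separating the localized method from the Newton method. Our examples also show that, in the generality of [10], an $L^2$-ball does not improve the radius of the Newton method.

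Some of our tools are known. Estimates of remainders in two norms are classical, see Maurer [8]. The passage from $L^2$- to $L^\infty$-stability through the pointwise variational inequality is that of [11], and the treatment of strongly active sets follows [3], [10]. We also use the ground state representation of a nonlocal quadratic form, see Frank and Seiringer [5], and the familiar two-cycle of the scalar Newton method. The main new ingredient is a chain of control regions shrinking to a point of the final time slice. It carries a perturbation from the largest region to the smallest while retaining a fixed fraction of its $L^2$-norm.

All lower bounds are worst-case statements. The examples have discontinuous coefficients and a non-quadratic control cost, as permitted in [10]. We do not claim sharpness for the classes studied in [2], [7], or for purely distributed control with $N=2$.

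Section 2 provides estimates for linear equations, and section 3 introduces the problem and the two methods. Their convergence is proved in section 4. Section 5 constructs the chains, and section 6 derives the lower bounds and the main result.

**2. The linearized equation of state.** Let $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$, and $\Sigma=\Gamma\times(0,T)$.

**(A1)** $\Omega\subset\mathbb R^N$ is a bounded domain of class $C^{2,\alpha}$, and $Ay=-\operatorname{div}(\mathcal A\nabla y)$ with a symmetric, uniformly positive definite matrix $\mathcal A\in C^{1,\alpha}(\overline\Omega)$.

We treat $Q$ and $\Sigma$ together. The set $X=Q\cup\Sigma$, with points $\xi=(x,t)$, carries the measure $dxdt$ on $Q$ and $dSdt$ on $\Sigma$. The equation $Ly=g$ means, in the weak sense,
$$y_t+Ay=g\ \text{ in }Q,\qquad \partial_\nu y=g\ \text{ on }\Sigma,$$
where $\partial_\nu$ is the co-normal derivative. The operator $L^*$ is defined in the same way with $-y_t$. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(X)$, and $\|\cdot\|_\infty$ for the supremum norm. States and adjoint states belong to $W(0,T)\cap L^\infty(Q)$. For these functions, $\|\cdot\|_2$ also includes the $L^2(\Omega)$-norm at $t=T$.

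We distinguish two cases by a parameter $s$:

* $s=1$: $N\ge2$, and controls may act on all of $X$;
* $s=2$: $N\ge3$, and controls act only on $Q$.

In both cases we put
$$D=N+s,\qquad \mu=\frac{D}{2s}>1 .$$
The letters $c,C$ denote positive constants depending only on $\Omega,A,T$ and, in estimates for general data, on a bound $M$ for these data. The symbol $\asymp$ denotes a two-sided estimate with such constants.

We use two known results. First, if $\|a\|_\infty\le M$, then the solution of $Ly+ay=g$, $y(0)=y^0$ satisfies
$$\|y\|_2\le C(\|g\|_2+\|y^0\|_{L^2(\Omega)}),\qquad \|y\|_\infty\le C(\|g\|_\infty+\|y^0\|_\infty). \tag{2.1}$$
See [1], [9], and [10, section 2]. A discontinuous $y^0$ is handled by subtracting $e^{-tA}y^0$.

Second, the Neumann heat kernel $G$ of $A$ is symmetric and continuous, and
$$C^{-1}t^{-N/2}e^{-C|x-x'|^2/t}\le G(t,x,x')\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)} \tag{2.2}$$
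for $x,x'\in\overline\Omega$ and $0<t\le2T$. After decreasing $\alpha$ if necessary, we also have
$$|G(t_1,x_1,x_1')-G(t,x,x')|\le C\eta^\alpha t^{-N/2} \tag{2.3}$$
if $0<\eta\le1$, $t\le t_1\le(1+\eta^2)t$, and $|x_1-x|,|x_1'-x'|\le\eta\sqrt t$. Both estimates follow from the parabolic Harnack inequality up to the boundary, see [6, Chapters 2 and 3].

LEMMA 2.1. *Let $\|a\|_\infty\le M$ and $g\in L^\infty(X)$, with $g=0$ on $\Sigma$ if $s=2$. Then the solution of $Ly+ay=g$, $y(0)=0$ satisfies*
$$\|y\|_\infty\le C(\tau\|g\|_\infty+\tau^{1-\mu}\|g\|_2)\qquad\forall\,\tau\in(0,1]. \tag{2.4}$$

*Proof.* For $a=0$ the solution is $\tilde y(x,t)=\int_{X\cap\{t'<t\}}G(t-t',x,x')g(\xi')\,d\xi'$. Integrate in $x'$ over $\Omega$ and, if $s=1$, also over $\Gamma$. Then (2.2) gives
$$\int G(t,x,\cdot)\le Ct^{s/2-1},\qquad \int G(t,x,\cdot)^2\le Ct^{(s-N)/2-1}.$$
Use the first bound where $t-t'\le\tau^{2/s}$. Elsewhere use the second bound, the Cauchy-Schwarz inequality, and $N>s$. This proves (2.4) for $\tilde y$. In general $(L+a)(y-\tilde y)=-a\tilde y$, so that $\|y\|_\infty\le C\|\tilde y\|_\infty$ by (2.1). □

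By reversal of time, (2.1) and (2.4) hold for $L^*$ as well.

**3. The control problem and the two methods.** We combine the distributed and the boundary control of [10] into one function $u$ on $X$. The problem **(P)** is to minimize
$$J(y,u)=\int_\Omega\varphi(x,y(x,T))\,dx+\int_Xf(\xi,y,u)\,d\xi$$
subject to
$$Ly+d(\xi,y,u)=0,\qquad y(0)=y_0,\qquad u\in U_{ad}=\{u\mid u_a\le u\le u_b\}.$$
Here $u_a\le u_b$ belong to $L^\infty(X)$, and $u_a=u_b$ on $\Sigma$ if $s=2$. Sets of the form of $U_{ad}$ are called *boxes*. Let $H=f-p\,d$ be the Hamilton function. We fix a bounded *reference solution* $\bar w=(\bar y,\bar p,\bar u)$ of the optimality system, which consists of the constraints and of
$$L^*\bar p=\bar H_y,\qquad \bar p(T)=\bar\varphi_y,\qquad \bar H_u\,(u-\bar u)\ge0\ \text{ a.e.}\quad\forall u\in U_{ad}. \tag{3.1}$$
A bar indicates evaluation at $\bar w$.

**(A2)** The functions $\varphi,f,d$ are measurable in $x$ or $\xi$, of class $C^2$ in $(y,u)$, and square integrable along $\bar w$. For $|y-\bar y|\le1$ and $|u-\bar u|\le1$, their first and second derivatives are bounded by $M$, and their second derivatives are Lipschitz with constant $M$. Moreover, $\|\bar p\|_\infty\le M$.

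Define the strongly active set $X(\sigma)=\{|\bar H_u|\ge\sigma\}$ and the set $I=\{u_a<u_b\}\setminus X(\sigma)$. For $h\in L^2(X)$ let $z$ solve $Lz+\bar d_yz+\bar d_uh=0$, $z(0)=0$, and put
$$B[h]=\int_\Omega\bar\varphi_{yy}z(T)^2dx+\int_X(\bar H_{yy}z^2+2\bar H_{yu}zh+\bar H_{uu}h^2)\,d\xi .$$

**(SSC)** $B[h]\ge\delta\|h\|_2^2$ for all $h\in L^2(X)$ vanishing outside $I$.

**(LC)** $\bar H_{uu}\ge\lambda$ a.e. on $I$.

Up to a constant factor in $\delta$, (SSC) is the condition used in [10]. It implies (LC) with $\lambda=\delta$, as shown after Lemma 4.1. So (LC) is no additional assumption, but it records a possibly better constant.

For $0<\delta\le\lambda\le1$ and $0<\sigma\le1$, let $\mathcal P(\delta,\lambda,\sigma)$ be the class of all problems, together with reference solutions, that satisfy (A2), (SSC), and (LC). The quantities $\Omega,A,T,M,s$ are kept fixed.

Let $w_n=(y_n,p_n,u_n)$ be given, and let a superscript $n$ indicate evaluation at $w_n$. With $\Delta y=y-y_n$ and $\Delta u=u-u_n$, the subproblem $(QP_n)$ *on a box* $\tilde U$ is to minimize
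$$J'(y_n,u_n)(\Delta y,\Delta u)+\frac12\int_\Omega\varphi^n_{yy}(\Delta y(T))^2dx+\frac12\int_X\big(H^n_{yy}(\Delta y)^2+2H^n_{yu}\Delta y\,\Delta u+H^n_{uu}(\Delta u)^2\big)d\xi$$
subject to
$$Ly+d^n+d^n_y\Delta y+d^n_u\Delta u=0,\qquad y(0)=y_0,\qquad u\in\tilde U.$$
A global solution and its adjoint state form $w_{n+1}$. As in [10], two choices of $\tilde U$ are considered.

* The *Newton method* uses $\widehat U_{ad}=\{u\in U_{ad}\mid u=\bar u\text{ on }X(\sigma)\}$. This is the generalized Newton method of [10, Theorem 6.4]. If $X(\sigma)$ is empty, it is the SQP method without any additional restriction.
* The *localized SQP method* uses $U^\varrho_{ad}=\{u\in U_{ad}\mid\|u-\bar u\|_\infty\le\varrho\}$.

We write $e_n=w_n-\bar w$ and $\varepsilon_n=\|e_n\|_\infty$. The norm of a triplet is the sum of the norms of its components.

**4. Convergence of the two methods.** We work with the norm
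$$|||e|||=\|e\|_\infty+\lambda^{-\mu}\|e\|_2,\qquad\text{which satisfies}\qquad\|e\|_\infty\le|||e|||\le C_0\lambda^{-\mu}\|e\|_\infty. \tag{4.1}$$
Throughout this section, the problem belongs to $\mathcal P(\delta,\lambda,\sigma)$.

LEMMA 4.1. *Let $\varepsilon_n\le1$ and $\bar u+h\in U_{ad}$. Let $\bar y+z$ and $\bar p+\pi$ be the associated state and adjoint state of $(QP_n)$. Then the gradient of the reduced objective of $(QP_n)$ at $\bar u+h$ has the form*
$$g(h)=\bar H_u+H^n_{uu}h+K_nh+R,$$
*where $K_n$ is linear and bounded in $L^2(X)$, and $R$ is independent of $h$. For $r\in\{2,\infty\}$ and $\tau\in(0,1]$,*
$$\|R\|_r\le C\varepsilon_n\|e_n\|_r,\qquad\|z\|_r+\|\pi\|_r\le C(\|h\|_r+\varepsilon_n\|e_n\|_r), \tag{4.2}$$
$$\|K_nh\|_\infty\le C(\tau\|h\|_\infty+\tau^{1-\mu}\|h\|_2), \tag{4.3}$$
$$|(H^n_{uu}h+K_nh,h)-B[h]|\le C\varepsilon_n\|h\|_2^2. \tag{4.4}$$
*The last two estimates hold for all bounded $h$, with $h=0$ on $\Sigma$ if $s=2$.*

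*Proof.* Subtracting the equations for $\bar w$ from those of $(QP_n)$, we find
$$\begin{aligned}Lz+d_y^nz+d_u^nh&=R_1,& z(0)&=0,\\ L^*\pi+d_y^n\pi-H^n_{yy}z-H^n_{yu}h&=R_2,&\pi(T)&=\varphi^n_{yy}z(T)+R_3,\end{aligned}$$
$$g(h)=\bar H_u+H^n_{uu}h+H^n_{yu}z-d_u^n\pi+R_4 .$$
Up to sign, $R_1,\dots,R_4$ are the remainders of the first order Taylor expansions of $d,H_y,\varphi_y,H_u$ about $w_n$, evaluated at $\bar w$. By (A2), $|R_i|\le C|e_n|^2$ pointwise.

Let $(z_h,\pi_h)$ solve the system with all $R_i=0$, and put $K_nh=H^n_{yu}z_h-d^n_u\pi_h$. Then (4.2) follows from (2.1). Lemma 2.1 estimates $z_h$ and the part of $\pi_h$ generated by $H^n_{yu}h$. The rest of $\pi_h$ is bounded by $C\|z_h\|_\infty$. This proves (4.3).

Integration by parts shows that $(H^n_{uu}h+K_nh,h)$ is the form $B[h]$ with all coefficients, including those of the linearized equation, taken at $w_n$. These coefficients differ from their values at $\bar w$ by at most $C\varepsilon_n$. Hence (2.1) gives (4.4). □

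Take $w_n=\bar w$, and let $h$ be the characteristic function of a set $F\subset I$. By (4.3), $\|K_nh\|_\infty\to0$ as $|F|\to0$. Therefore (SSC) implies $\bar H_{uu}\ge\delta$ a.e. on $I$.

LEMMA 4.2. *There are $c_0\le1\le C_1$ with the following property. Let $\varepsilon_n\le c_0\delta$, and let $\tilde U$ be a box containing $\bar u$. Suppose that one of the following holds:*

(a) $\tilde U\subset\widehat U_{ad}$;

(b) $\tilde U\subset U_{ad}^\varrho$ *and* $\max\{\varrho,\varepsilon_n\}\le c_0\sigma$.

*Then $(QP_n)$ on $\tilde U$ has a unique solution, its control belongs to $\widehat U_{ad}$, and*
$$|||e_{n+1}|||\le C_1\delta^{-1}\varepsilon_n\,|||e_n|||, \tag{4.5}$$
$$\varepsilon_{n+1}\le C_1(\|u_{n+1}-\bar u\|_\infty+\varepsilon_n^2). \tag{4.6}$$

*Proof.* In case (b), Lemma 4.1 gives $|g(h)-\bar H_u|\le C(\varrho+\varepsilon_n^2)\le\sigma/2$ whenever $\bar u+h\in\tilde U$. So $g(h)$ has the sign of $\bar H_u$ on $X(\sigma)$. By (3.1), the objective decreases strictly if a nonzero restriction of $h$ to $X(\sigma)$ is scaled down to zero. We may therefore replace $\tilde U$ by $\tilde U\cap\widehat U_{ad}$, which reduces (b) to (a).

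In case (a), (SSC) and (4.4) show that the objective is strongly convex on $\widehat U_{ad}$ with constant $\delta/2$, if $c_0$ is small. Hence there is a unique solution $\bar u+h$. Since $\tilde U$ is a box containing $\bar u$, we have $g(h)h\le0$ a.e. Together with $\bar H_uh\ge0$, this gives
$$(H^n_{uu}h+K_nh+R)\,h\le0\quad\text{a.e.} \tag{4.7}$$
Integration of (4.7) yields
$$\|h\|_2\le2\delta^{-1}\|R\|_2\le C\delta^{-1}\varepsilon_n\|e_n\|_2 .$$
Moreover, $h$ vanishes outside $I$, and $H^n_{uu}\ge\lambda/2$ on $I$. Thus (4.7) also yields $\frac\lambda2\|h\|_\infty\le\|K_nh\|_\infty+\|R\|_\infty$. We apply (4.3) with $\tau=c\lambda$ and absorb the term containing $\|h\|_\infty$. This leaves
$$\|h\|_\infty\le C(\lambda^{-\mu}\|h\|_2+\lambda^{-1}\varepsilon_n^2).$$
The two bounds for $h$, together with (4.2) and $\delta\le\lambda$, prove (4.5). Estimate (4.6) is contained in (4.2). □

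The proof needs no sign of $H_{uu}$ on $X(\sigma)$. From (4.1) and (4.5), each step covered by Lemma 4.2 satisfies
$$\varepsilon_{n+1}\le|||e_{n+1}|||\le C_0C_1\,\delta^{-1}\lambda^{-\mu}\,\varepsilon_n^2. \tag{4.8}$$
By itself, this gives convergence only for $\varepsilon_1\le c\,\delta\lambda^\mu$. Both methods do better.

THEOREM 4.3. *There is $c>0$ such that, for $\varepsilon_1\le c\,\delta\lambda^{\mu/2}$, the Newton method is well defined and converges to $\bar w$. The convergence is quadratic according to (4.8).*

*Proof.* For small $c$, (4.8) gives $|||e_2|||\le\delta\min\{c_0,1/(2C_1)\}$. From then on Lemma 4.2(a) applies in every step, and (4.5) gives $|||e_{n+1}|||\le\frac12|||e_n|||$. □

THEOREM 4.4. *There is $c>0$ with the following property. Let $\varepsilon_1\le\varrho\le c\min\{\delta,\sigma\}$, and let $\tilde U$ be a box with $U_{ad}^{\varrho/3}\subset\tilde U\subset U^\varrho_{ad}$. Then the SQP method on $\tilde U$ is well defined, converges to $\bar w$, and satisfies (4.8). For all*
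$$n\ge2+2\mu\,\frac{\log(1/\lambda)}{\log(\delta/\varrho)} \tag{4.9}$$
*we have $\varepsilon_n\le\varrho/4$, and $w_n$ is the Newton iterate obtained from $w_{n-1}$.*

*Proof.* Choose $c$ so small that $2C_1\varrho\le c_0\min\{\delta,\sigma\}$ and $4C_1^2\varrho\le1$. If $\varepsilon_n\le2C_1\varrho$, then Lemma 4.2(b) applies. The constraint enforces $\|u_{n+1}-\bar u\|_\infty\le\varrho$, so (4.6) gives $\varepsilon_{n+1}\le2C_1\varrho$. By induction, this bound holds for all $n$.

Put $\zeta=(\varrho/\delta)^{1/2}$, and decrease $c$ so that $2C_1^2\zeta\le1$ and $C_0\zeta\le1/4$. Then (4.5) gives $|||e_{n+1}|||\le\zeta|||e_n|||$, and hence
$$|||e_n|||\le C_0\lambda^{-\mu}\varrho\,\zeta^{n-1}\le\tfrac14\varrho\,\lambda^{-\mu}\zeta^{n-2}.$$
This proves convergence, and it proves $\varepsilon_n\le\varrho/4$ under (4.9). In that case $\tilde U$ contains an $L^\infty$-neighbourhood of $u_n$ relative to $\widehat U_{ad}$. By convexity, $u_n$ solves $(QP_{n-1})$ on $\widehat U_{ad}$. □

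**Remark:** With $\varrho=3\varepsilon_1$, the theorem covers the set $\{u\in U_{ad}\mid\|u-u_1\|_\infty\le2\varepsilon_1\}$. A ball of this type around the initial iterate is proposed at the end of [10].

**5. Linear-quadratic problems with large gain.** We now consider problems of the form
$$\min\ \frac12\int_\Omega a(x)\,y(T)^2dx+\frac12\int_Eb(\xi)\,u^2d\xi,\qquad Ly=\beta(\xi)u,\quad y(0)=0, \tag{5.1}$$
with the constraints $|u|\le1$ on a set $E\subset X$ and $u=0$ outside $E$. We require $|a|\le1$, $0\le\beta\le1$, and $0<b\le C$. In this section and in the examples of section 6, $c$ and $C$ depend only on $\Omega,A,T$.

Put $(Su)(x)=\int_EG(T-t',x,x')u(\xi')\,d\xi'$. The reduced objective of (5.1) is $\frac12(\mathcal Bu,u)$, where
$$\mathcal B=b+\beta S^*aS\beta\quad\text{on }L^2(E).$$
The set $E$ will be a disjoint union of sets $E_0,\dots,E_m$, with characteristic functions $\chi_0,\dots,\chi_m$.

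Suppose that $m\ge1$ and $\mathcal B\ge\delta$, and put
$$\Lambda=(|E_0|/|E_m|)^{1/2},\qquad v_0=\delta\,\mathcal B^{-1}\chi_0,\qquad v_m=\delta\Lambda\,\mathcal B^{-1}\chi_m .$$
Both functions have $L^2$-norm at most $|E_0|^{1/2}$. We call (5.1) an *amplifier with gain $\Lambda$ and constant $\kappa\ge1$* if $v_0$ has constant sign on $E_m$, $v_m$ is positive on $E_m$, and both $v=v_0$ and $v=v_m$ satisfy
$$|v|\le\kappa\ \text{ on }E_0,\qquad|v|\le\kappa\Lambda\ \text{ on }E,\qquad|v|\ge\Lambda/\kappa\ \text{ on }E_m. \tag{5.2}$$
In an amplifier, a perturbation on the large set $E_0$ produces a response on the small set $E_m$ that is essentially as large as the $L^2$-estimate permits.

Let $O=\Gamma$ if $s=1$, and $O=\Omega$ if $s=2$. Fix $x_0\in O$, and put $O(r)=\{x\in O\mid|x-x_0|<r\}$. For $0<q\le1/2$ define $r_0=\frac12\min\{1,\sqrt T\}$ and
$$r_j=r_0q^j,\qquad E_j=O(r_j)\times(T-2r_j^2,\,T-r_j^2). \tag{5.3}$$
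These sets are disjoint. By the semigroup property, $K=S^*S$ has the kernel $k(\xi,\xi')=G(2T-t-t',x,x')$. From (2.2) we obtain, uniformly in $q$ and $m$,
$$|E_j|\asymp r_j^D,\qquad k\asymp\max\{r_i,r_j\}^{-N}\ \text{ on }E_i\times E_j. \tag{5.4}$$

LEMMA 5.1. *There are $\lambda_0>0$ and $\kappa$, depending only on $\Omega,A,T$, with the following property. For $0<\delta\le\lambda\le\lambda_0$ there is an amplifier with constant $\kappa$ and gain $\Lambda\asymp\lambda^{-\mu}$ that satisfies $\mathcal B\ge\delta$ and $b\ge\lambda$.*

*Proof.* Take $q=1/2$, $a=-1$, and $\beta=1$. Let $\Theta\ge1$ be a constant to be fixed below, and choose $m$ with $\Theta\lambda\le r_m^s<2^s\Theta\lambda$. For small $\lambda_0$ we have $m\ge1$. Until $\Theta$ is fixed, all constants are independent of it. Define
$$U=U_j:=1+r_j^{-D/2}(r_m/r_j)^{1/4}\ \text{ on }E_j,\qquad b=\delta+\frac{KU}{U}.$$
Then $\mathcal B=b-K$ and $\mathcal BU=\delta U$. The numbers $U_j$ increase with $j$, and
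$$U_0\le C,\qquad U_m\asymp r_m^{-D/2}\asymp\Lambda,\qquad\|U\|_2\le C .$$

*Bounds for $b$.* The numbers $r_i^DU_i$ decrease geometrically. Hence (5.4) gives, on $E_j$,
$$c\,r_j^sU_j\le KU\le C\sum_{i\le j}r_i^sU_i+Cr_j^{-N}\sum_{i>j}r_i^DU_i\le C\sum_{i\le j}r_i^sU_i .$$
The last sum is at most $CU_j$. For $j=m$ it is at most $C(1+r_m^{s-D/2})\le Cr_m^sU_m$, because $s<D/2$. Since $\delta\le r_m^s$, we conclude that
$$c\,r_m^s\le b\le C\ \text{ on }E,\qquad b\le Cr_m^s\ \text{ on }E_m. \tag{5.5}$$
In particular, $b\ge\lambda$ if $\Theta$ is large.

*Coercivity and positivity.* The symmetry of $k$ yields the ground state representation
$$(\mathcal B(Uz),Uz)=\delta\|Uz\|_2^2+\frac12\iint k(\xi,\xi')U(\xi)U(\xi')\,(z(\xi)-z(\xi'))^2\,d\xi\,d\xi'. \tag{5.6}$$
Thus $\mathcal B\ge\delta$. The positive operator $b^{-1}K$ maps $U$ to $(1-\delta/b)U$. It is therefore a strict contraction in the norm $\|\cdot/U\|_\infty$, and the Neumann series shows that $\mathcal B^{-1}$ preserves positivity.

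Let $g$ be $\chi_0$ or $\Lambda\chi_m$, and put $v=\delta\mathcal B^{-1}g$. From $0\le g\le CU$ we obtain $0\le v\le CU$. This gives the first two estimates in (5.2).

*The lower bound on $E_m$.* Let $z=v/U$, and let $z_j$ be the mean value of $z$ on $E_j$. We have
$$\sum_jz_jU_j^2|E_j|=(v,U)=(g,U)\ge c .$$
As $\|U\|_2\le C$, it follows that $\max_jz_j\ge c_1$ for a constant $c_1>0$.

Next, $(\mathcal Bv,v)=\delta(g,v)\le C\delta$. We retain only $E_j\times E_{j+1}$ in (5.6) and apply Jensen's inequality to get
$$r_j^{-N}U_jU_{j+1}|E_j||E_{j+1}|\,(z_j-z_{j+1})^2\le C\delta .$$
The factor in front of the square is at least $c\,r_j^s(r_m/r_j)^{1/2}\ge c\,r_m^s\,2^{(m-j)/2}$. Consequently,
$$\sum_{j<m}|z_j-z_{j+1}|\le C(\delta/r_m^s)^{1/2}\le C\Theta^{-1/2}.$$
We now fix $\Theta$ so large that $b\ge\lambda$ and that the right-hand side is at most $c_1/2$. Then $z_m\ge c_1/2$. On $E_m$ it follows that
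$$bv\ge Kv\ge c\,r_m^{-N}|E_m|\,U_mz_m\ge c\,r_m^sU_m .$$
By (5.5), $v\ge c\Lambda$ on $E_m$. Finally, $\Lambda\asymp r_m^{-D/2}\asymp\lambda^{-\mu}$. □

This amplifier has a concave terminal cost and a variable weight $b$. Almost the same gain is possible with a convex tracking term and a constant Tikhonov parameter.

LEMMA 5.2. *For every $\epsilon>0$ there are $\kappa$ and $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ there is an amplifier with constant $\kappa$ and gain $\Lambda\ge\delta^{-\mu+\epsilon}$, in which $b\equiv\delta$ and $a$ is the characteristic function of an open set $\omega\subset\Omega$.*

*Proof.* We fix $m\ge1$ and let $q$ be small. The symbol $o(1)$ refers to $q\to0$. Put $\eta=q^{N/\alpha}$, and replace the sets in (5.3) by
$$E_j=O(\eta r_j)\times(T-(1+\eta^2)r_j^2,\,T-r_j^2),\qquad|E_j|\asymp(\eta r_j)^D .$$

*The observed set.* By (2.2) and the connectedness of $\Omega$, there are points $x_1,\dots,x_m\in\overline\Omega$ with
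$$G(r_i^2,x_i,x_0)=q^{N/2}r_i^{-N}.$$
Again by (2.2), $|x_i-x_0|\asymp r_i\sqrt{\log(1/q)}$. For small $q$, the set $\omega_i=\{x\in\Omega\mid|x-x_i|<\eta r_i\}$ thus lies in $\{2r_i<|x-x_0|<r_{i-1}\}$. These sets are disjoint, and $|\omega_i|\asymp(\eta r_i)^N$. Let $\omega$ be their union. For $x\in\omega_i$ and $(x',t')\in E_j$ we have
$$r_j^N\,G(T-t',x,x')\ \begin{cases}\asymp1,&i>j,\\ \asymp q^{N/2},&i=j,\\ \le Ce^{-c/q^2},&i<j.\end{cases} \tag{5.7}$$
The middle case follows from (2.3), since $\eta^\alpha=q^N$. The other two follow from (2.2).

*Normalization.* With a parameter $\theta\in(0,1]$, put
$$\beta=(\theta\delta)^{1/2}\eta^{-(N+D)/2}q^{-N/2}r_j^{-s/2}\quad\text{on }E_j .$$
Rescale the measure on each $E_j$ and each $\omega_i$ to total mass one, and multiply functions on these sets by $|E_j|^{1/2}$ and $|\omega_i|^{1/2}$, respectively. This unitary transformation turns $aS\beta$ into $(\theta\delta)^{1/2}P$, where $P$ is independent of $\theta$ and $\delta$.

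On $\omega_i\times E_j$, the kernel of $P$ is comparable to $q^{(i-j-1)N/2}$ times the expression in (5.7). It is therefore $\asymp1$ for $i\in\{j,j+1\}$, and $o(1)$ otherwise.

The operator $\mathcal B$ becomes $\delta(1+\theta Z)$ with $Z=P^*P$. The kernel of $Z$ is non-negative. It is at least $c$ on $E_{j+1}\times E_j$, and it is $o(1)$ on $E_i\times E_j$ for $|i-j|\ge2$. For small $q$, the norm of $Z$ in $L^\infty$ is at most $C$.

*Verification of (5.2).* On $E_m$ we have $Z^n\chi_0=o(1)$ for $n<m$, and $Z^m\chi_0\ge c^m$. For $C\theta\le1/3$, the Neumann series gives
$$(-1)^m(1+\theta Z)^{-1}\chi_0\ge(c\theta)^m-2(C\theta)^{m+1}-o(1)\quad\text{on }E_m .$$
If first $\theta=\theta(m)$ and then $q$ are taken small, the right-hand side is at least $(c\theta)^m/2$. In addition, $(1+\theta Z)^{-1}$ differs from the identity by at most $1/2$ in the operator norm of $L^\infty$.

Transforming back, we have
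$$v_0=U(1+\theta Z)^{-1}\chi_0,\qquad v_m=U(1+\theta Z)^{-1}\chi_m,$$
where now $U=(|E_0|/|E_j|)^{1/2}\in[1,\Lambda]$ on $E_j$. This proves (5.2) and the sign conditions, with $\kappa$ depending on $m$.

Finally, let $k_0=N+N(N+D)/\alpha$, and determine $q$ from $\delta=r_0^sq^{sm+k_0}$. Then $\beta\le1$ and
$$\Lambda\asymp q^{-mD/2}\asymp\delta^{-\mu\,sm/(sm+k_0)}.$$
It remains to take $m$ large and then $\delta_0$ small. □

**6. Sharpness of the convergence results.** Fix a smooth, odd, non-decreasing function $\Phi$ with $\Phi=0$ on $[0,1/2]$ and $\Phi=1$ on $[1,\infty)$. Given a measurable *threshold* $\gamma:E\to[0,1]$, define $\psi$ by
$$\psi(\xi,0)=0,\qquad\psi_u(\xi,u)=\gamma(\xi)^2\,\Phi(u/\gamma(\xi)),$$
with $\psi=0$ where $\gamma=0$. We add $\int_E\psi(\xi,u)\,d\xi$ to the objective of (5.1).

The function $\psi$ is convex in $u$, and its first three derivatives are bounded independently of $\gamma$. Suppose that $\mathcal B\ge\delta$ and $b\ge\lambda$. Then the resulting problem and all its subproblems are strongly convex as functions of the control. The only solution of the optimality system is $\bar w=0$, and $X(\sigma)$ is empty. The problem belongs to $\mathcal P(\delta,\lambda,\sigma)$ for every $\sigma$, provided that $M\ge M_0(\Omega,A,T)$.

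We always start with $y_1=p_1=0$. Suppose that $|u_n|\le\gamma/2$ or $|u_n|\ge\gamma$ holds at almost every point. Then $\psi_{uu}(\cdot,u_n)=0$, and $(QP_n)$ reduces to
$$\min_{u\in\tilde U}\ \tfrac12(\mathcal Bu,u)+(\psi_u(\cdot,u_n),u). \tag{6.1}$$

LEMMA 6.1. *Consider an amplifier with $\Lambda\ge4\kappa^4$ and $\kappa^3\delta\le1$. Put $\gamma_*=\kappa\delta\Lambda^{-1/2}$, and let $0<\gamma_0\le\gamma_*$. Take the threshold $\gamma=\gamma_0\chi_0+\kappa\delta\chi_m$, and start the Newton method at $u_1=\gamma_1\chi_0$, where $\gamma_0\le\gamma_1\le1$. Then*
$$\|u_2\|_\infty\ge\frac{\Lambda}{\kappa\delta}\,\gamma_0^2. \tag{6.2}$$
*If $\gamma_0=\gamma_*$, then $u_{n+1}=-u_n$ for all $n\ge3$, and for all $n\ge2$,*
$$\kappa\delta\le\|u_n\|_\infty\le\kappa^3\delta,\qquad\|u_n\|_2\le\kappa^2\delta\Lambda^{-1}|E_0|^{1/2}\le\tfrac12\|u_1\|_2. \tag{6.3}$$

*Proof.* For $n=1$, the unconstrained minimizer of (6.1) is $-\gamma_0^2\delta^{-1}v_0$. By (5.2) it is bounded by $\kappa^3\delta\le1$, so it equals $u_2$. This gives (6.2).

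Now let $\gamma_0=\gamma_*$. By (5.2), each of the four functions $u=\pm\gamma_*^2\delta^{-1}v_0$ and $u=\pm\gamma_*^2\delta^{-1}v_m$ satisfies
$$|u|\le\kappa^3\delta/\Lambda\le\gamma_*/2\ \text{ on }E_0,\qquad|u|\le\kappa^3\delta\ \text{ on }E,\qquad|u|\ge\kappa\delta\ \text{ on }E_m .$$
Suppose that $u_n$ is one of them, and let $\iota\in\{-1,1\}$ be its sign on $E_m$. Then (6.1) applies with $\psi_u(\cdot,u_n)=\iota\kappa^2\delta^2\chi_m$, and therefore
$$u_{n+1}=-\iota\kappa^2\delta^2\mathcal B^{-1}\chi_m=-\iota\gamma_*^2\delta^{-1}v_m .$$
This is again one of the four functions, with the opposite sign on $E_m$. The assertions follow by induction and from $\|v_0\|_2,\|v_m\|_2\le|E_0|^{1/2}$. □

We next show that the initial phase in Theorem 4.4 cannot be shortened by more than a constant factor when $\lambda=\delta$.

THEOREM 6.2. *Let $M\ge M_0$. There is $c>0$ with the following property. For $0<\delta\le1$ and $0<\varrho\le c\delta$ there are a strongly convex problem in $\mathcal P(\delta,\delta,\sigma)$ and a starting point with $\varepsilon_1=\varrho$ for which the localized SQP method satisfies*
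$$\|u_n-\bar u\|_\infty=\varrho\qquad\text{for all }n\le\frac{\log(1/\delta)}{4\log(2\delta/\varrho)} .$$

*Proof.* Put $\zeta=\varrho/(2\delta)$ and $q=\zeta^{4/s}$. Let $m$ be the integer part of the bound on $n$, so that $q^{sm}\ge\delta$. We use the sets (5.3) and take
$$a=-1,\qquad b=2\delta,\qquad\gamma=\varrho,\qquad\beta=(2\theta\delta)^{1/2}r_j^{-s/2}\ \text{ on }E_j .$$
Here $\theta\le r_0^s/2$, which ensures $\beta\le1$. Then $\mathcal B=2\delta(1-Z)$, where $Z$ has a positive symmetric kernel. By (5.4),
$$Z\chi_i\asymp\theta\,(r_i/r_j)^{D/2}q^{N|i-j|/2}\quad\text{on }E_j. \tag{6.4}$$
Let $V=r_j^{-D/2}$ on $E_j$. Summing (6.4), we can fix $\theta$, independently of $q$ and $m$, so that $ZV\le V/2$. By the Schur test, $Z$ has norm at most $1/2$ in $L^2(E)$. Hence $\mathcal B\ge\delta$. For sufficiently small $\zeta$, (6.4) also gives
$$Z\chi_i\ge c\,\theta q^{-s/2}=c\,\theta\zeta^{-2}\ge\zeta^{-1}\quad\text{on }E_j\text{ for }j>i. \tag{6.5}$$

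Let $F_n=\bigcup_{j\ge n-1}E_j$, and start with $u_1=\varrho$ on $E$. We claim that, for $n\le m+1$,
$$u_n=(-1)^{n-1}\varrho\ \text{ on }F_n,\qquad|u_n|\le\varrho/2\ \text{ on }E\setminus F_n .$$
Suppose that this holds for some $n\le m$. By (6.1), $u_{n+1}=(-1)^n\varrho\,v$, where
$$v=\operatorname{Proj}_{[-1,1]}(Zv+\zeta\chi_{F_n}).$$
The right-hand side is an order preserving contraction in $L^2(E)$. The function $V^*=2\zeta r_{n-1}^{D/2}V$ satisfies $ZV^*+\zeta\chi_{F_n}\le V^*$. Iterating from zero, we therefore obtain $0\le v\le V^*$.

In particular, $v\le2\zeta\le1/2$ outside $F_{n+1}$. On the other hand, $v\ge\zeta$ on $E_{n-1}$, so (6.5) gives $v=1$ on $F_{n+1}$. This proves the claim for $n+1$. □

We can now state the main result. The following quantities refer to the worst case over $\mathcal P(\delta,\lambda,\sigma)$, and all radii are taken in $(0,1]$.

* $c_{\mathcal N}$ is the least constant such that every Newton step with $\varepsilon_1\le c_0\delta$ satisfies $\varepsilon_2\le c_{\mathcal N}\varepsilon_1^2$.
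* $r_{\mathcal N}$ is the supremum of all $r$ such that the Newton method is well defined and converges to $\bar w$ whenever $\varepsilon_1\le r$.
* $r_{SQP}$ is the supremum of all $r$ such that the localized SQP method is well defined and converges to $\bar w$ whenever $\varepsilon_1\le\varrho\le r$.
* $\varrho_{\mathcal N}$ is the supremum of all $r$ such that both methods are well defined and generate the same sequence whenever $\varepsilon_1\le\varrho\le r$. This is the property asserted in [10, Theorem 6.13].

THEOREM 6.3. *Assume (A1), and let $s=1$, $N\ge2$ or $s=2$, $N\ge3$. There are $M_0$ and $\lambda_0>0$ such that, for $M\ge M_0$, $0<\delta\le\lambda\le\lambda_0$, and $0<\sigma\le1$,*
$$c_{\mathcal N}\asymp\delta^{-1}\lambda^{-\mu},\qquad\varrho_{\mathcal N}\asymp\min\{\sigma,\delta\lambda^\mu\},\qquad r_{\mathcal N}\asymp\delta\lambda^{\mu/2},\qquad r_{SQP}\asymp\min\{\sigma,\delta\}.$$
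*The implied constants depend only on $\Omega,A,T,M$. The orders of $c_{\mathcal N}$ and $r_{\mathcal N}$ are attained by strongly convex problems with a linear state equation.*

*Proof.* The upper bound for $c_{\mathcal N}$ is (4.8). The lower bounds for $r_{\mathcal N}$ and $r_{SQP}$ are Theorems 4.3 and 4.4. If $\varepsilon_1\le\varrho\le c\min\{\sigma,\delta\lambda^\mu\}$, then (4.8) keeps all Newton iterates within distance $\varrho$ of $\bar w$. By Lemma 4.2(b), they are also the iterates of the localized method. This is the lower bound for $\varrho_{\mathcal N}$.

For the converse estimates, take the amplifier of Lemma 5.1. Decrease $\lambda_0$ so that Lemma 6.1 applies, and let $\gamma_1=\gamma_0$.

* For small $\gamma_0$, (6.2) gives $c_{\mathcal N}\ge\Lambda/(\kappa\delta)$.
* For $\gamma_0=\varrho=2\kappa\delta/\Lambda\le\gamma_*$, (6.2) gives $\|u_2\|_\infty\ge2\varrho$. Hence $\varrho_{\mathcal N}\le2\kappa\delta/\Lambda$.
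* For $\gamma_0=\gamma_*$ the Newton method cycles. Hence $r_{\mathcal N}\le\kappa\delta\Lambda^{-1/2}$.
* For $\varrho=\kappa^3\delta$, the cycling sequence lies in $U^\varrho_{ad}$ by (6.3). It is then also generated by the localized method, so that $r_{SQP}\le\kappa^3\delta$.

Since $\Lambda\asymp\lambda^{-\mu}$, it remains to show that $r_{SQP}$ and $\varrho_{\mathcal N}$ are at most $2\sigma$. Take $\varphi=d=0$ and $y_0=0$. Let $f=\sigma u-u^2/2$ and $0\le u\le1$ on $Q$, and let $f=0$ and $u=0$ on $\Sigma$. For $\bar w=0$ the set $I$ is empty, so the problem belongs to the class. The Newton method returns $\bar u$. If $2\sigma<\varrho\le1$, however, every localized subproblem has the unique solution $u=\varrho$ on $Q$. □

COROLLARY 6.4. *Let $\Omega,A,s$ be as in Theorem 6.3, and let $M\ge M_0$ and $0<\epsilon<1$. For all sufficiently small $\delta$ there is a problem in $\mathcal P(\delta,\delta,\sigma)$ of the form*
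$$\min\ \frac12\int_\omega y(T)^2dx+\int_E\Big(\frac\delta2u^2+\psi(\xi,u)\Big)d\xi,\qquad Ly=\beta u,\quad y(0)=0,\quad|u|\le\chi_E,$$
*with $\psi$ convex in $u$, on which the Newton method cycles from a starting point with $\varepsilon_1\le\delta^{1+\mu/2-\epsilon}$.*

*Proof.* Combine Lemmas 5.2 and 6.1. For small $\delta$ we have $\gamma_*\le\kappa\delta^{1+\mu/2-\epsilon/2}\le\delta^{1+\mu/2-\epsilon}$. □

**Remark:** In [10], states and adjoint states are measured in a stronger norm. Our starting points differ from $\bar w$ only in the control, and all failures occur in the control. The examples therefore limit the constants of [10] in that norm as well.

**Remark:** The improvement in Theorem 4.4 depends on the use of the maximum norm. By (6.3), restricting the subproblems to any $L^2$-ball around $\bar u$ that contains $u_1$ leaves the cycle unchanged. More generally, let $2\le r<\infty$ and use the amplifier of Lemma 5.1. Interpolation in (6.3) gives $\|u_n\|_{L^r}\le C\delta\Lambda^{-2/r}$ for $n\ge2$. If we start with $\gamma_1=C\delta\Lambda^{-\min\{1/2,\,2/r\}}$ and $C$ large, the whole cycling sequence stays in the $L^r$-ball of radius $\|u_1\|_{L^r}$, although $\gamma_1/\delta\to0$ as $\lambda\to0$. Among the $L^r$-balls, $2\le r\le\infty$, only the one chosen in [10] secures a radius of convergence of order $\delta$.
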